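\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,bm,bbm,braket,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\vv}{\bm{v}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Entanglement-Assisted Zero-Error List Decoding for Pure-State Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dalai, Girardi and Lami found that Elias' theorem fails for classical-quantum channels: however large the list, zero-error codes may stay below the rate $R_\infty$ where the sphere-packing exponent becomes infinite. We ask whether shared entanglement (finite-dimensional, without feedback) removes this gap. For the trine channel it does: with lists of size two, the capacity rises from $\log(3/2)$ to one bit. We extend the trine to a family of channels whose assisted and unassisted capacities we compute exactly. Their ratio tends to two, which is the largest possible for pure states and list size at least two. In general, however, the answer is negative. If the states are the $d+1$ vertices of a regular simplex and $d\geq 10^6$, assisted codes stay below $R_\infty$ by an absolute constant, whatever the list size.
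\end{abstract}

\section{Introduction}

Elias~\cite{elias} proved that the zero-error capacity of a classical channel with lists of size $L$ converges, as $L\to\infty$, to the rate $R_\infty$ below which the sphere-packing exponent is infinite. Dalai, Girardi and Lami~\cite{DGL} showed that this fails when the outputs are quantum states. The trine channel has $R_\infty=1$, but its capacity is $\log(3/2)$ for every $L\geq2$. On the other hand, Duan and Winter~\cite{DW} proved that quantum no-signalling correlations achieve $R_\infty$ with zero error on every classical-quantum channel. It is then natural to ask on which side of the gap entanglement lies. The question has no classical counterpart, because Elias' theorem leaves no gap to close.

Entanglement assistance has mostly been studied for $L=1$. There it can increase the zero-error capacity of a classical channel~\cite{CLMW,LMMOR,BBLPS}, and Li~\cite{Li} recently showed that it need not attain the Lov\'asz bound. Those results concern exact orthogonality between outputs, whereas our main examples have no orthogonal pair at all. Quantum feedback, a stronger resource, is treated in~\cite{DSW}, and assisted guessing and exclusion tasks for a single channel use in~\cite{FW,CRGS,SHS}. We know of no earlier work on the entanglement-assisted zero-error list capacity of classical-quantum channels.

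\subsection{Notation and preliminaries}

Logarithms are to base two and all Hilbert spaces are finite-dimensional. A classical-quantum (CQ) channel $\WW$ maps each $x$ in a finite set $\mathcal X$ to a state $\rho_x$ on $\mathcal H$, with support projector $\Pi_x$. It is a \emph{pure-state channel} if $\rho_x=\ketbra{\psi_x}$, and it is \emph{non-trivial} if its states are not all equal. A subscript $\x\in\mathcal X^n$ denotes the tensor product over the letters of $\x$. The all-ones matrix is $J$.

In an \emph{assisted code} of length $n$, Alice and Bob share an arbitrary state, of arbitrary finite dimension. To send $i\in[M]$, Alice applies to her half a measurement that depends on $i$, and she feeds the outcome $\x\in\mathcal X^n$ to $\WW^{\otimes n}$. Bob then holds
\begin{equation}
\omega_i=\sum_{\x}\beta^i_{\x}\otimes\rho_{\x},\qquad
\beta^i_{\x}\geq0,\quad\sum_{\x}\beta^i_{\x}=\beta,
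\end{equation}
where $\beta$ is his marginal of the shared state. He measures a POVM $\{E_\ell\}$ indexed by the sets $\ell\subseteq[M]$ with $|\ell|\leq L$. The code is zero-error if $\Tr[\omega_iE_\ell]=0$ for $i\notin\ell$. If $S^i_{\x}$ is the support projector of $\beta^i_{\x}$, this means
\begin{equation}\label{eq:zero}
E_\ell\,(S^i_{\x}\otimes\Pi_{\x})=0\qquad\text{for all }\x\text{ and }i\notin\ell.
\end{equation}
Maximizing over such codes, we set
\begin{equation}
C^E_{0,L}(\WW)\coloneqq\limsup_{n\to\infty}\max\frac1n\log\frac ML .
\end{equation}
The unassisted capacity $C_{0,L}(\WW)$ is defined in the same way with no shared state.

We use two results of~\cite{DGL} on pure-state channels. Let $A_\WW$ be the matrix with entries $|\braket{\psi_x|\psi_y}|$, and put $Q_P\coloneqq P^\intercal A_\WW P$ for a distribution $P$ on $\mathcal X$. Then, for all $L\geq2$,
\begin{equation}\label{eq:DGL}
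C_{0,L}(\WW)\geq\max_P\log\frac1{Q_P}
\end{equation}
by \cite[Th.~2]{DGL}, and equality holds if $A_\WW$ is positive semi-definite \cite[Cor.~8]{DGL}.

\subsection{Sphere-packing bound and entanglement}

The rate $R_\infty$ is given by~\cite{Dalai}
\begin{equation}\label{eq:Rinf}
2^{-R_\infty(\WW)}=\max_\sigma\min_x\Tr[\Pi_x\sigma]
=\min_P\Big\|\sum_xP(x)\Pi_x\Big\|_\infty ,
\end{equation}
where $\sigma$ ranges over states and the second equality is the minimax theorem. The argument of \cite[Th.~1]{DGL} extends to assisted codes and limits what entanglement can do.

\begin{thm}\label{th:sp}
Every assisted zero-error code for a CQ channel $\WW$ has $M\leq L\,2^{nR_\infty(\WW)}$, so $C^E_{0,L}(\WW)\leq R_\infty(\WW)$. If $\WW$ is a pure-state channel and $L\geq2$, then moreover
\begin{equation}\label{eq:two}
C^E_{0,L}(\WW)\leq R_\infty(\WW)\leq2\,C_{0,L}(\WW).
\end{equation}
\end{thm}

\begin{proof}
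Let $F_i\coloneqq\sum_{\ell\ni i}E_\ell$. By~\eqref{eq:zero}, $F_i$ acts as the identity on the range of $S^i_{\x}\otimes\Pi_{\x}$. Together with $|\ell|\leq L$, this gives
\begin{equation}\label{eq:F}
F_i\geq S^i_{\x}\otimes\Pi_{\x},\qquad\sum_iF_i\leq L\id .
\end{equation}
For the optimal $\sigma$ in~\eqref{eq:Rinf} we obtain
\begin{align*}
L&\geq\sum_{i,\x}\Tr[F_i(\beta^i_{\x}\otimes\sigma^{\otimes n})]\\
&\geq\sum_{i,\x}\Tr[\beta^i_{\x}]\Tr[\Pi_{\x}\sigma^{\otimes n}]\geq M\,2^{-nR_\infty}.
\end{align*}
For pure states, take the optimal $P$ in~\eqref{eq:Rinf} and let $\rho_P=\sum_xP(x)\rho_x$. Then
\[
2^{-R_\infty}\geq\Tr\rho_P^2=\sum_{x,y}P(x)P(y)|\braket{\psi_x|\psi_y}|^2\geq Q_P^2,
\]
and~\eqref{eq:DGL} completes the proof.
\end{proof}

For classical channels, Theorem~\ref{th:sp} and Elias' theorem show that entanglement is useless in the limit $L\to\infty$. For pure-state channels we prove the following:
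\begin{itemize}
\item $C^E_{0,L}$ is the same for all $L\geq2$ (Corollary~\ref{cor:collapse});
\item $C^E_{0,2}=R_\infty$ for every phase-shift-keyed qubit channel, including the trine (Corollary~\ref{cor:psk});
\item the factor two between $C^E_{0,L}$ and $C_{0,L}$ in~\eqref{eq:two} cannot be improved (Theorem~\ref{th:trace});
\item for large regular simplices $\sup_LC^E_{0,L}<R_\infty$, so entanglement does not restore Elias' theorem in general (Theorem~\ref{th:simplex}).
\end{itemize}

\section{Main results}

\subsection{Reduction to lists of size two}

The decoder of~\cite{DGL}, which is related to the notion of factor width~\cite{Boman}, needs a diagonally dominant Gram matrix. Entanglement can enforce this condition at a cost that does not depend on the number of messages. The construction is a kind of quantum fingerprint~\cite{BCWW}, built from anticommuting observables as in Tsirelson's work~\cite{Tsirelson}.

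\begin{lemma}\label{lem:two}
For every non-trivial pure-state channel there is a $\kappa\in(0,1)$ such that, for all $M$ and $t$, some assisted encoding of $[M]$ into $t$ channel uses has the following property. Let $I\subseteq[M]$, and let $\{\ket{\varphi_i}\}_{i\in I}$ be unit vectors with
\begin{equation}\label{eq:dd}
\kappa^t\sum_{j\in I\setminus\{i\}}|\braket{\varphi_i|\varphi_j}|\leq1\qquad\forall i\in I.
\end{equation}
If the message $i$ lies in $I$ and Bob also holds $\ket{\varphi_i}$, he can decode with lists of size two and zero error. Only the decoder depends on $I$ and on the vectors.
\end{lemma}

\begin{proof}
Up to phases, two distinct channel states can be written as $\sqrt a\ket0\pm\sqrt b\ket1$, with $a,b>0$ and $a+b=1$. Put $\kappa=\sqrt{a^2+b^2}$. Let $\gamma_1,\dots,\gamma_M$ be pairwise anticommuting Hermitian unitaries. Alice measures $\gamma_i^\intercal$ on half of a maximally entangled state, and she sends the state whose sign is her outcome. Bob's half is left in the corresponding eigenspace of $\gamma_i$. So his joint state is supported on the range of the isometry
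\[
V_i=\sqrt a\,\id\otimes\ket0+\sqrt b\,\gamma_i\otimes\ket1 .
\]
For $i\neq j$ the unitary $\gamma_i\gamma_j$ is anti-Hermitian, and hence $V_i^\dagger V_j=a\id+b\gamma_i\gamma_j$ is $\kappa$ times a unitary.

Repeat this $t$ times and let $\tilde V_i=\ket{\varphi_i}\otimes V_i^{\otimes t}$. For $i\neq j$ in $I$ we have $\tilde V_i^\dagger\tilde V_j=c_{ij}W_{ij}$, with $c_{ij}=\kappa^t|\braket{\varphi_i|\varphi_j}|$ and $W_{ij}$ unitary. By~\eqref{eq:dd}, $c_{ii}\coloneqq1-\sum_{j\neq i}c_{ij}\geq0$. With all indices in $I$, define
\[
K_i=\sum_{j\geq i}\sqrt{c_{ij}}\,\id\otimes\ket{i,j}+\sum_{j<i}\sqrt{c_{ij}}\,W_{ji}\otimes\ket{j,i}.
\]
Then $K_i^\dagger K_j=\tilde V_i^\dagger\tilde V_j$ for all $i,j\in I$. Therefore a single isometry, defined on the span of the ranges of the $\tilde V_i$, maps each $\tilde V_i$ to $K_i$. Bob applies it and measures the last register. The pair that he finds contains $i$.
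\end{proof}

\begin{cor}\label{cor:collapse}
For every pure-state channel and every $L\geq2$, $C^E_{0,L}=C^E_{0,2}$.
\end{cor}

\begin{proof}
Both sides vanish for a trivial channel. Otherwise, append to an $L$-list code the encoding of Lemma~\ref{lem:two}, with a constant $t$ such that $\kappa^tL\leq1$. Bob takes $I$ to be his list and all the $\ket{\varphi_i}$ to be equal.
\end{proof}

Size two cannot be replaced by size one. If no two channel states are orthogonal, then
\[
\Tr[\omega_i\omega_j]\geq\min_{\x,\y}|\braket{\psi_{\x}|\psi_{\y}}|^2\,\Tr\beta^2>0,
\]
and so $C^E_{0,1}=0$.

\subsection{Achievability bound}

Let $\Gamma$ be a finite abelian group, written multiplicatively, and let $q$ be a distribution on $\Gamma$. For a function $f$ from $\Gamma$ to the unit circle, put
\begin{equation}
\ket{\psi_f}\coloneqq\sum_{a\in\Gamma}\sqrt{q(a)}\,f(a)\ket a .
\end{equation}
The \emph{harmonic channel} $\WW_q$ has as inputs the characters $\chi$ of $\Gamma$, and it outputs $\ket{\psi_\chi}$. Call a finite group $\mathcal F$ of such functions, under pointwise multiplication, \emph{invariant} if it contains the translates $f^e(a)\coloneqq f(ea)$, $e\in\Gamma$, of each of its members. Define
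\begin{equation}
Q_{\mathcal F}\coloneqq\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\Big|\sum_aq(a)f(a)\Big| .
\end{equation}
If $\mathcal F$ is the group of characters, $Q_{\mathcal F}$ is the quantity $Q_P$ in~\eqref{eq:DGL} for uniform $P$. With entanglement, Alice may use any invariant group instead.

\begin{thm}\label{th:ach}
For every harmonic channel $\WW_q$ and every invariant group $\mathcal F$,
\begin{equation}
C^E_{0,2}(\WW_q)\geq\log\frac1{Q_{\mathcal F}} .
\end{equation}
\end{thm}

\begin{proof}
If $q$ is a point mass then $Q_{\mathcal F}=1$ and there is nothing to prove. Otherwise the channel is non-trivial.

Consider one channel use, with shared state $|\Gamma|^{-1/2}\sum_u\ket u\ket u$. Given $f\in\mathcal F$, Alice measures in the orthonormal basis formed by the vectors $|\Gamma|^{-1/2}\sum_u\overline{f(u)}\chi(u)\ket u$, and she inputs the outcome $\chi$. Bob then holds
\[
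|\Gamma|^{-1/2}\sum_{u,a}\sqrt{q(a)}\,f(u)\,\overline{\chi(ua^{-1})}\,\ket u\ket a .
\]
The unitary $\ket u\ket a\mapsto\ket{ua^{-1}}\ket a$ turns this state into
\begin{equation}\label{eq:sim}
|\Gamma|^{-1/2}\sum_e\overline{\chi(e)}\,\ket e\otimes\ket{\psi_{f^e}} .
\end{equation}
Bob measures the first register. Whatever $\chi$ was, he learns some $e\in\Gamma$ and is left with exactly $\ket{\psi_{f^e}}$.

Alice does not know $e$, so her code must work for all values of it. Let $M=\lfloor Q_{\mathcal F}^{-n}\rfloor$, and draw $M$ codewords independently and uniformly from $\mathcal F^n$. Let $\ket{\varphi_i^{\bm e}}$ be Bob's state when codeword $i$ is sent letter by letter and he observes $\bm e\in\Gamma^n$. Put
\[
Z_{i,\bm e}=\sum_{j\neq i}|\braket{\varphi_i^{\bm e}|\varphi_j^{\bm e}}| .
\]
Conditionally on codeword $i$, the terms are independent and lie in $[0,1]$. Each has mean $Q_{\mathcal F}^n$, because $(\bar fg)^e$ is uniform on $\mathcal F$ when $g$ is. Since $2^y\leq1+y$ on $[0,1]$,
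\[
\mathbb E\,2^{Z_{i,\bm e}}\leq(1+Q_{\mathcal F}^n)^M<3 .
\]
By Markov's inequality and the union bound, some codebook has $Z_{i,\bm e}\leq\log(3M|\Gamma|^n)=O(n)$ for all $i$ and $\bm e$. Condition~\eqref{eq:dd} then holds for every $\bm e$, with $I=[M]$ and $t=O(\log n)$. Appending the encoding of Lemma~\ref{lem:two} gives a zero-error code with lists of size two and length $n+O(\log n)$.
\end{proof}

\begin{rem}
Alice's measurement is the one used for the remote preparation of phase states~\cite{RSP}, which was applied to zero-error coding in~\cite{BBLPS}. In that protocol Bob is told the outcome $\chi$ and corrects for it. Here he never learns $\chi$: the channel output performs the correction coherently, at the price of the shift $e$.
\end{rem}

\subsection{Converse bound}

The \emph{simplex channel} $\mathcal S_d$ has $N=d+1$ states in $\mathbb C^d$, with pairwise inner products $-1/d$. Thus $\mathcal S_2$ is the trine. The average state is $\id/d$, and $A_{\mathcal S_d}=(1-\frac1d)\id+\frac1dJ$ is positive semi-definite. So \eqref{eq:Rinf} and~\eqref{eq:DGL} give, for $L\geq2$,
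\[
R_\infty(\mathcal S_d)=\log d,\qquad C_{0,L}(\mathcal S_d)=\log\frac{d+1}2 .
\]

\begin{thm}\label{th:simplex}
Let $d\geq10^6$. Every assisted zero-error $L$-list code of length $n$ for $\mathcal S_d$ satisfies
\begin{equation}\label{eq:finite}
M/L\leq9\,(n+1)^{1/200}\,d^{\,n}\,2^{-10^{-5}n}.
\end{equation}
In particular, $C^E_{0,L}(\mathcal S_d)\leq R_\infty(\mathcal S_d)-10^{-5}$ for every $L$.
\end{thm}

Without entanglement, two codewords at distance $k$ have overlap $(-1/d)^k$, and the converse of~\cite{DGL} takes its absolute value. With entanglement the overlap is an operator that contains terms of all distances, and their signs can cancel. We bound this cancellation by treating $-1/d$ as a complex variable.

Identify $\mathcal X$ with $\mathbb Z_N$, and let $|\vv|$ be the Hamming weight of $\vv\in\mathbb Z_N^n$. For a block matrix $U=(U_{\x\y})_{\x,\y\in\mathbb Z_N^n}$, let $U^{(\vv)}$ be obtained by setting to zero all blocks with $\y-\x\neq\vv$, and put
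\begin{equation}
U(z)\coloneqq\sum_{\vv}z^{|\vv|}\,U^{(\vv)} .
\end{equation}
For a positive multiple $\tau$ of the trace, write $\langle Y,U\rangle=\tau(Y^\dagger U)$, $\|U\|_{1,\tau}=\tau(|U|)$ and $\|U\|_{2,\tau}^2=\langle U,U\rangle$. Given a code as in the theorem, set
\begin{equation}
r=200,\qquad\Lambda=N^nL/M,\qquad\epsilon=(8\Lambda)^rN^{-n}.
\end{equation}
Theorem~\ref{th:sp} gives $\Lambda\geq1$, and so $\epsilon\geq N^{-n}$. The next lemma, proved in the Appendix, contains all that we need from the code.

\begin{lemma}\label{lem:code}
There are block matrices $U,Y$ and a positive multiple $\tau$ of the trace such that:
\begin{itemize}
\item[(a)] $\|U(z)\|_{1,\tau}\leq\epsilon$ for all $z\in[-1/d,0]$;
\item[(b)] $\|Y\|_\infty\leq1$, and $\|Y^{(\vv)}\|^2_{2,\tau}\leq\epsilon$ for all $\vv$;
\item[(c)] $\|pU\|^2_{2,\tau}\leq2\,\tau(p)^{1-2/r}$ for every projector $p$;
\item[(d)] $\langle Y,U(z)\rangle\geq\frac14(1+dz)^nN^{-n}$ for all $z\in[0,1]$.
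\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:simplex}]
Write $\langle Y,U(z)\rangle=\sum_{k=0}^nb_kz^k$. We use (a)--(c) to show that, for each $k$,
\begin{equation}\label{eq:coef}
|b_k|\leq3\epsilon\,(128d)^k\,2^{0.0072n},
\end{equation}
and then we compare with (d).

\emph{Step 1: up to a small error, $b_k$ comes from a small subspace.}
Let $B=\binom nkd^k$ be the number of vectors of weight $k$. The operator
\[
D=\sum_{|\vv|=k}Y^{(\vv)}Y^{(\vv)\dagger}
\]
is block diagonal, and $\tau(D)\leq B\epsilon$ by (b). Let $p$ be its spectral projector for the eigenvalues larger than $B^{-2}$. Then $p$ is block diagonal and, for $|\vv|=k$,
\begin{equation}\label{eq:p}
\tau(p)\leq B^3\epsilon,\qquad\|(\id-p)Y^{(\vv)}\|_\infty\leq1/B .
\end{equation}
For a character $\chi$ of $\mathbb Z_N^n$, let $Z_\chi$ be the block-diagonal unitary with blocks $\chi(\x)\id$. For any block matrix $X$, the average of $\chi(\vv)Z_\chi XZ_\chi^\dagger$ over $\chi$ is $X^{(\vv)}$, and hence $\|X^{(\vv)}\|_{1,\tau}\leq\|X\|_{1,\tau}$. Taking $X=U(-1/d)$ and using (a), we get $\|U^{(\vv)}\|_{1,\tau}\leq d^{|\vv|}\epsilon$.

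Now let $\phi(z)=\langle pY,U(z)\rangle$, and let $\phi_k$ be its coefficient of $z^k$. By~\eqref{eq:p},
\begin{equation}\label{eq:err}
|b_k-\phi_k|\leq\sum_{|\vv|=k}\big|\langle(\id-p)Y^{(\vv)},U^{(\vv)}\rangle\big|\leq d^k\epsilon .
\end{equation}

\emph{Step 2: two bounds on $\phi$.}
By (a) and $\|pY\|_\infty\leq1$, we have $|\phi(z)|\leq\epsilon$ on $[-1/d,0]$. Since $p$ is block diagonal, $pU(z)=(pU)(z)$, so $\|pU(z)\|_{2,\tau}\leq\|pU\|_{2,\tau}$ for complex $|z|\leq1$. Also $\|pY\|_{2,\tau}^2\leq\tau(p)$. By (c), \eqref{eq:p} and $\epsilon\geq N^{-n}$, on the unit disc we therefore have
\[
|\phi(z)|\leq\sqrt2\,\tau(p)^{1-1/r}\leq K\epsilon,\qquad K\coloneqq2B^3N^{n/r}.
\]

\emph{Step 3: interpolation.}
The map $z(w)=(w-1)^2/(4dw)$ sends the circle $|w|=1$ onto $[-1/d,0]$ and the circle $|w|=d$ into the unit disc. Hadamard's three-circles theorem gives
\begin{equation}\label{eq:had}
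|\phi(z(w))|\leq\epsilon K^{1/\log d}\qquad\text{for }1\leq|w|\leq2 .
\end{equation}
Every complex number equals $z(w)$ for some $|w|\geq1$, and $|z(w)|>1/(8d)$ when $|w|>2$. So~\eqref{eq:had} bounds $\phi$ on the whole disc $|z|\leq1/(8d)$, and Cauchy's estimate yields
\[
|\phi_k|\leq\epsilon\,(8d)^kK^{1/\log d}.
\]
Since $\binom nk\leq(1+d^{-1/3})^nd^{k/3}$ and $d\geq10^6$, we have $B^3\leq1.01^{3n}d^{4k}$. Thus $K^{1/\log d}\leq2\cdot16^k\,2^{\zeta n}$, where
\[
\zeta=\frac{3\log1.01+\frac1{200}\log(d+1)}{\log d}<0.0072 .
\]
Together with~\eqref{eq:err}, this proves~\eqref{eq:coef}.

\emph{Step 4: conclusion.}
Taking $z=1/(128d)$ in (d) and using~\eqref{eq:coef}, we find
\[
\tfrac14(129/128)^n\leq3(n+1)\,2^{0.0072n}\,(8\Lambda)^{200}.
\]
As $\log(129/128)>0.0112$, this gives
\[
1/\Lambda\leq9\,(n+1)^{1/200}\,2^{-2\cdot10^{-5}n}.
\]
Finally, $M/L=N^n/\Lambda$ and $\log N<\log d+10^{-5}$.
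\end{proof}

\begin{rem}
The bound~\eqref{eq:finite} allows $L$ to grow with $n$, even exponentially. We have not optimized the constants. For the channel $\mathcal S_d^{\otimes j}$, which has $R_\infty=j\log d$, the gap is at least $10^{-5}j$. So $R_\infty-\sup_LC^E_{0,L}$ is unbounded over pure-state channels.
\end{rem}

\subsection{Matching bounds}

For suitable $\mathcal F$, Theorem~\ref{th:ach} meets Theorem~\ref{th:sp}.

\begin{cor}\label{cor:psk}
Let $N\geq2$ and $\frac12\leq\lambda<1$, and let $\WW$ have the states $\sqrt\lambda\ket0+\sqrt{1-\lambda}\,\exp(2\pi\mathrm ix/N)\ket1$, $x\in\mathbb Z_N$. Then, for every $L\geq2$,
\begin{equation}
C^E_{0,L}(\WW)=R_\infty(\WW)=\log(1/\lambda).
\end{equation}
\end{cor}

\begin{proof}
This is the harmonic channel in which $\Gamma$ is cyclic of order $N$ and $q$ has mass $\lambda$ on the identity and $1-\lambda$ on a generator. Let $\mathcal F$ consist of all functions $\Gamma\to\{\pm1\}$. Then $Q_{\mathcal F}=\frac12+\frac12(2\lambda-1)=\lambda$. Conversely, $\sigma=\ketbra0$ in~\eqref{eq:Rinf} gives $R_\infty\leq\log(1/\lambda)$.
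\end{proof}

For $N=3$ the gain over unassisted codes is strict for all these $\lambda$. Indeed, distinct states have absolute overlap $c=\sqrt{1-3\lambda(1-\lambda)}$, so $C_{0,L}=\log\frac3{1+2c}$ by the equality case of~\eqref{eq:DGL}, and $4c^2-(3\lambda-1)^2=3(1-\lambda)^2>0$.

\section{The Trine Channel and a Factor of Two}

The simplices are one way to extend the trine to higher dimensions. We now describe another, along which entanglement keeps closing the gap.

Let $k\geq1$, let $\mathbb F$ be the field with $s=2^{k+1}$ elements, and let $\tr:\mathbb F\to\mathbb F_2$ be the field trace. The affine hyperplane $H=\{a:\tr a=1\}$ has $2^k$ elements and does not contain $0$. Let $\mathcal T_k$ be the harmonic channel with $\Gamma=\mathbb F^*$ and $q$ uniform on $H$. Its $s-1$ states
\begin{equation}
\ket{\psi_\chi}=2^{-k/2}\sum_{a\in H}\chi(a)\ket a
\end{equation}
form one of the known equiangular tight frames obtained from difference sets~\cite{XZG}. For $k=1$, the set $H$ consists of the two elements of order three, so the inner products are $\cos(2\pi/3)$ and $\mathcal T_1$ is the trine.

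\begin{thm}\label{th:trace}
For all $k\geq1$ and $L\geq2$,
\begin{align}
C^E_{0,L}(\mathcal T_k)&=R_\infty(\mathcal T_k)=k,\label{eq:TE}\\
C_{0,L}(\mathcal T_k)&=\frac{k+1}2-\log\frac{\sqrt s+2}{\sqrt s+1}.\label{eq:TU}
\end{align}
Consequently, for each $L\geq2$, the supremum of $C^E_{0,L}/C_{0,L}$ over non-trivial pure-state channels is exactly $2$.
\end{thm}

\begin{proof}
Let $\mathcal F$ consist of the \emph{additive} characters $f_b(a)=(-1)^{\tr(ba)}$, $b\in\mathbb F$, restricted to $\mathbb F^*$. This group is invariant, since $f_b^e=f_{be}$. The average of $f_b$ over $H$ is $\pm1$ for $b\in\{0,1\}$ and zero otherwise. So $Q_{\mathcal F}=2/s=2^{-k}$, and Theorem~\ref{th:ach} gives $C^E_{0,2}\geq k$. The states lie in a space of dimension $2^k$, so $R_\infty\leq k$. With Theorem~\ref{th:sp}, this proves~\eqref{eq:TE}.

For a non-trivial character $\chi$ of $\mathbb F^*$,
\[
\sum_{a\in H}\chi(a)=-\frac12\sum_{a\neq0}\chi(a)(-1)^{\tr a}.
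\]
The sum on the right is a Gauss sum and has modulus $\sqrt s$ \cite[Th.~5.11]{LN}. Hence $A_{\mathcal T_k}=(1-s^{-1/2})\id+s^{-1/2}J$, which is positive semi-definite. The form $Q_P$ is minimized by the uniform distribution, with value
\[
\frac1{\sqrt s}+\frac{1-s^{-1/2}}{s-1}=\frac{\sqrt s+2}{\sqrt s\,(\sqrt s+1)} .
\]
The equality case of~\eqref{eq:DGL} now gives~\eqref{eq:TU}. The ratio of the two capacities tends to $2$ as $k\to\infty$, and by Theorem~\ref{th:sp} no pure-state channel has a larger ratio.
\end{proof}

The mechanism is already visible in one channel use. Suppose that Alice has $b\in\mathbb F$ and uses $f_b$ in~\eqref{eq:sim}. For fixed $e$, the states $\ket{\psi_{f_{be}}}$ form an orthonormal basis in which each vector occurs twice, up to sign. Bob measures in this basis and obtains the list $\{b,b+e^{-1}\}$. This meets the bound $M\leq L\,2^{R_\infty}$ with equality. In particular, one use of the trine and one maximally entangled pair of qutrits narrow four messages down to two with certainty.

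The rate $k$ is also the Holevo capacity of $\mathcal T_k$, since the average state is maximally mixed. So these channels have $C^E_{0,1}=0$, while $C^E_{0,2}$ equals the full vanishing-error capacity. We do not have a formula for $C^E_{0,2}$ for general pure-state channels, and we do not know whether $C^E_{0,2}(\mathcal S_d)<\log d$ holds already for $d=3$.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:code}]
The shared state need not be maximally entangled, so we first select one scale of its spectrum.

\emph{Choice of scale.}
Restricting Bob's space, we may assume $\beta>0$. Let $\lambda_1\geq\lambda_2\geq\dots$ be its eigenvalues, and let $m$ maximize $m\lambda_m^r$. Multiply all the $\beta^i_{\x}$, and hence $\beta$, by $1/\lambda_m$. This does not affect~\eqref{eq:zero} or~\eqref{eq:F}. Let $T_\lambda$ be the spectral projector of the rescaled $\beta$ for $[\lambda,\infty)$. Then
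\begin{equation}\label{eq:scale}
\lambda_l\leq(m/l)^{1/r},\quad\Tr T_\lambda\leq m\lambda^{-r},\quad\Tr T_1=m .
\end{equation}
The operator $h=\beta^{-1}T_1$ satisfies $0\leq h\leq\beta^{-1}$, $h\beta h=h$ and $\Tr h\leq\Tr[h\beta]=m$.

Compressing~\eqref{eq:F} with $\ket{\psi_{\x}}$ gives
\begin{equation}\label{eq:S}
\frac1M\sum_iS^i_{\x}\leq\Lambda N^{-n}\id,\qquad\frac1M\sum_{i,\x}S^i_{\x}\leq\Lambda\id .
\end{equation}

\emph{Truncation.}
Diagonalize each $\beta^i_{\x}$ as a sum of terms $\mu\ketbra\xi$ with $\mu>0$. Let $\alpha^i_{\x}$ be the sum of the terms with $1/(4\Lambda)\leq\mu\leq16\Lambda$, and put
\[
\alpha_{\x}=\frac1M\sum_i\alpha^i_{\x},\qquad\alpha=\sum_{\x}\alpha_{\x}\leq\beta .
\]
Every term satisfies $\mu\ketbra\xi\leq\beta$, that is, $\mu\braket{\xi|\beta^{-1}|\xi}\leq1$. Since $\id-T_{\mu/2}\leq\frac\mu2\beta^{-1}$, it follows that
\begin{equation}\label{eq:xi}
\mu\braket{\xi|h|\xi}\leq1,\qquad\braket{\xi|T_{\mu/2}|\xi}\geq\tfrac12 .
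\end{equation}
Consider the identity $m=\frac1M\sum_{i,\x}\Tr[h\beta^i_{\x}]$. By~\eqref{eq:S}, the terms with $\mu<1/(4\Lambda)$ contribute at most $\frac14\Tr h\leq m/4$. A term with $\mu>16\Lambda$ has $\mu\braket{\xi|h|\xi}\leq2\braket{\xi|T_{8\Lambda}|\xi}$ by~\eqref{eq:xi}. So these terms contribute at most $2\Lambda\Tr T_{8\Lambda}\leq m/4$, by \eqref{eq:S} and~\eqref{eq:scale}. Therefore
\begin{equation}\label{eq:lower}
\Tr[h\alpha]\geq m/2 .
\end{equation}
Applying~\eqref{eq:xi} to the terms that we keep, and then~\eqref{eq:scale}, we also get
\begin{align}
\Tr\alpha\leq2\Tr[T_{1/(8\Lambda)}\beta]&\leq2m\int_0^{(8\Lambda)^r}t^{-1/r}\,dt\nonumber\\
&\leq4m(8\Lambda)^{r-1}.\label{eq:upper}
\end{align}

\emph{The matrices.}
Let $A_i=\sum_{\x}(\alpha^i_{\x})^{1/2}\otimes\bra{\x}$. Since $A_iA_i^\dagger\leq\beta$, we have $A_i=\beta^{1/2}C_i$ with $\|C_i\|_\infty\leq1$. Define $\tau=\Tr/(mM^2)$ and
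\begin{align*}
U&=\bigoplus_{i,j\in[M]}A_i^\dagger A_j=\bigoplus_{i,j}C_i^\dagger\beta C_j,\\
Y&=\bigoplus_{i,j\in[M]}A_i^\dagger hA_j=\bigoplus_{i,j}C_i^\dagger T_1C_j .
\end{align*}
We view them as block matrices indexed by $\x,\y$, so that $U_{\x\y}=\bigoplus_{i,j}(\alpha^i_{\x})^{1/2}(\alpha^j_{\y})^{1/2}$.

(a) This is an operator version of the estimate in the proof of \cite[Th.~6]{DGL}. Write $z=-\theta/d$ with $\theta\in[0,1]$. As $((1-\theta)\id+\theta J)^{\otimes n}\geq0$, there are unit vectors with $\braket{\eta_{\x}|\eta_{\y}}=\theta^{|\y-\x|}$. Put
\[
V_i=\sum_{\x}(\alpha^i_{\x})^{1/2}\otimes\big(\ket{\psi_{\x}}\otimes\ket{\eta_{\x}}\big)\bra{\x} .
\]
Then $U(z)=\bigoplus_{i,j}V_i^\dagger V_j$. Let $E_\ell$ act as the identity on the register of the $\eta_{\x}$. By~\eqref{eq:zero}, $E_\ell V_i=0$ for $i\notin\ell$. Inserting $\sum_\ell E_\ell=\id$ and using the Cauchy--Schwarz inequality twice, with ordinary Schatten norms, we get
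\begin{align*}
\sum_{i,j}\|V_i^\dagger V_j\|_1&\leq\sum_\ell\Big(\sum_{i\in\ell}\|E_\ell^{1/2}V_i\|_2\Big)^2\\
&\leq L\sum_i\|V_i\|_2^2=LM\Tr\alpha .
\end{align*}
By~\eqref{eq:upper}, $\|U(z)\|_{1,\tau}\leq4\Lambda N^{-n}(8\Lambda)^{r-1}\leq\epsilon$.

(b) Each $C_i^\dagger T_1C_j$ is a contraction. By~\eqref{eq:S} and the truncation, $\alpha_{\y}\leq16\Lambda^2N^{-n}\id$ for all $\y$. Hence
\begin{align*}
\|Y^{(\vv)}\|^2_{2,\tau}&=\frac1m\sum_{\x}\Tr[h\alpha_{\x}h\,\alpha_{\x+\vv}]\\
&\leq\frac{16\Lambda^2N^{-n}}m\Tr[h\beta h]\leq\epsilon .
\end{align*}

(c) The $l$-th singular value of $C_i^\dagger\beta C_j$ is at most $\lambda_l$. By~\eqref{eq:scale}, $U$ has at most $mM^2\lambda^{-r}$ singular values in $[\lambda,\infty)$, so its $l$-th singular value is at most $(mM^2/l)^{1/r}$. Now $\Tr[pUU^\dagger]$ is at most the sum of the $\Tr p$ largest eigenvalues of $UU^\dagger$. Therefore
\[
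\|pU\|^2_{2,\tau}\leq\int_0^{\tau(p)}t^{-2/r}\,dt\leq2\,\tau(p)^{1-2/r}.
\]

(d) We have
\[
\langle Y,U(z)\rangle=\frac1m\sum_{\x,\y}z^{|\y-\x|}\Tr[\alpha_{\y}h\alpha_{\x}] .
\]
The traces form the Gram matrix of the operators $h^{1/2}\alpha_{\x}$, which is positive semi-definite. By the Cauchy--Schwarz inequality and~\eqref{eq:lower}, its entries sum to
\[
\Tr[\alpha h\alpha]\geq(\Tr[h\alpha])^2/\Tr h\geq m/4 .
\]
The coefficients $z^{|\y-\x|}$ form the matrix $((1-z)\id+zJ)^{\otimes n}$. Since $\id\geq J/N$, for $z\in[0,1]$ this matrix dominates $(1+dz)^nN^{-n}J^{\otimes n}$ in the positive semi-definite order. Pairing with the Gram matrix proves (d).
\end{proof}

\end{document}
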